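# Sharp Dependence of a Toeplitz-Preserving Classical AMG V-cycle on the Strength-of-Connection Tolerance for Caputo-Riesz Fractional Diffusion Equations

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how the strength-of-connection tolerance $\theta$ governs the V-cycle of classical algebraic multigrid (AMG) for one-dimensional Caputo-Riesz equations of spatial order $2\beta\in(1,2)$, discretized by linear finite elements on a uniform mesh. The method is taken in Toeplitz-preserving form: each level is coarsened from its interior stencil, with the nearest neighbours counted as the strongest connections. Firstly, we show that the tolerance acts as a feedback control on the energy of the coarse basis functions. Secondly, writing the contraction number as $1-1/K$, we determine $K$ up to absolute constants. In particular, $K\lesssim1+(1-\beta)/\theta$ for all step sizes and fractional orders. Finally, for direct interpolation on sufficiently fine meshes, we locate a critical tolerance at which the growth law of $K$ changes. When $\beta$ is close to 1, lowering $\theta$ through this value reduces $K$ by a factor exponentially large in $1/(1-\beta)$, so $K$ is not monotone in $\theta$. The worst case of direct interpolation over all orders and step sizes is $K\simeq1/(\theta\log(1/\theta))$ for $\theta\le1/2$.

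## 1. Introduction

Space-fractional operators couple every unknown of a discretization to every other one. The classical AMG method of Ruge and Stüben [1, 2] therefore has no sparsity pattern to follow, and its coarse grids are dictated by the strength-of-connection tolerance $\theta$. These grids determine the coarse matrices, to which the tolerance is applied again. The Setup phase is thus a nonlinear recursion, of which a two-grid analysis sees only the first step.

Multigrid theory for fractional problems is well developed when the hierarchy is prescribed. Pang and Sun [3] study a geometric method for finite difference schemes. Jiang and Xu [4] and Chen et al. [5] prove uniform convergence for finite elements. Borthagaray et al. [6] construct a BPX preconditioner that is robust in the fractional order. Ahmad et al. [7] analyze Galerkin cycles with linear interpolation for the Riesz equation, and Faustmann et al. [8] obtain uniform contraction on adaptive meshes. Donatelli et al. [9] treat a fixed coarsening factor larger than two, with two-grid and W-cycle results for circulant matrices. For classical AMG, the available bounds are mainly two-level ones [10, 11], and $\theta$ is tuned by experiment or, as by Zou et al. [12], by machine learning. We know of no result that gives the order of the V-cycle convergence rate as a function of $\theta$.

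We study this question for the Caputo-Riesz fractional diffusion equation (CR-FDE)
$$
{}_0^CD_t^\alpha u=\frac{\partial^{2\beta}u}{\partial|x|^{2\beta}}+f,\qquad x\in(0,1),\quad \alpha\in(0,1),\quad\beta\in(1/2,1),
$$
with homogeneous Dirichlet conditions. The finite element scheme of Yue, Bu, Shu, Liu and Wang [13], with mesh size $h=1/M$ and time step $\tau$, has the coefficient matrix
$$
(c_{ij})=M_h+\tfrac12\Gamma(3-\alpha)\tau^\alpha A_h^\beta, \tag{1}
$$
where $M_h$ and $A_h^\beta$ are the mass and stiffness matrices. These authors give a two-grid estimate and recommend a tolerance just above $\theta_0=c_{13}/c_{12}$; see also [14]. Below $\theta_0$ their iteration counts grow monotonically as $\theta$ decreases, and they suggest that the method may eventually diverge.

We ask what the multilevel method does below $\theta_0$. We analyze the Toeplitz-preserving form of Section 2, in which each level is coarsened from its interior stencil and the nearest neighbours count as the strongest connections. Let $1-1/K$ be the contraction number of the V(1,1)-cycle, let $m_\ell$ be the coarsening factor selected on level $\ell$, and put
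$$
\Lambda=1+\frac{1-\beta}{\theta}.
$$
On fine meshes $\Lambda$ is comparable to $1+\theta_0/\theta$. Our results hold with absolute constants and are as follows.

1. For a class of interpolations that includes direct interpolation, $K\simeq\Lambda/\min_\ell m_\ell$. The minimum is over the levels on which diffusion dominates, with an explicit correction for the last one (Theorem 2). So every tolerance gives convergence uniform in the step sizes, and the rate is set by the level that is coarsened least.

2. For direct interpolation on sufficiently fine meshes there is an explicit critical value $\Lambda_c(\beta)$. For $\Lambda$ below a constant multiple of it, $K\simeq\Lambda$. For $\Lambda$ above another constant multiple, $K$ is of order $\Lambda^{2\beta/(1+2\beta)}$ times an explicit factor that tends to 1 as $\theta\to0$ (Theorem 3). Consequently $K$ is not monotone in $\theta$ when $\beta$ is close to 1.

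3. The uniformity depends on reapplying the tolerance on each level. If the factor three is frozen instead, direct interpolation for the stiffness matrix gives $K\gtrsim M^{2\beta-1}$ when $\beta$ is close to 1 (Corollary 2).

Section 2 describes the method, and Section 3 estimates the energy of the coarse basis functions. Section 4 contains the convergence analysis. The critical tolerance is found in Section 5, and Section 6 concludes.

## 2. The classical AMG method for the CR-FDE

The symbols $\lesssim$, $\gtrsim$, $\simeq$, $O(\cdot)$ and the letters $c$, $C$ refer to absolute constants. In particular, they do not depend on $\alpha$, $\beta$, $\theta$, $h$, $\tau$ or the level. We write
$$
\varepsilon=1-\beta,\qquad r=1+2\beta\in(2,3).
$$
The norms of $L^2(\mathbb R)$ and $\ell^2(\mathbb Z)$ are $\|\cdot\|$ and $|\cdot|$. Functions and finite vectors are extended by zero.

### 2.1. The bilinear form

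Rescale the mesh to the integers, so that the domain becomes $(0,M)$ with $M\ge2$. With $\nabla_tu=u(\cdot+t)-u$ and the unitary Fourier transform, the Riesz form is
$$
a(u,v)=\int_{\mathbb R}|\xi|^{2\beta}\hat u\,\overline{\hat v}\,d\xi=c_\beta\int_0^\infty(\nabla_tu,\nabla_tv)\,t^{-r}dt,\qquad c_\beta=\frac{\Gamma(r)\sin\beta\pi}{\pi}\simeq\varepsilon. \tag{2}
$$
Let $\phi_0(x)=\max\{0,1-|x|\}$. Up to a positive factor, (1) is the Gram matrix of $\phi_0(\cdot-j)$, $0<j<M$, for
$$
B(u,v)=a(u,v)+\nu(u,v),\qquad \nu=\frac{2h^{2\beta}}{\Gamma(3-\alpha)\tau^\alpha}.
$$
We allow every $\nu\ge0$ and write $\|u\|_B^2=B(u,u)$. No M-matrix condition is imposed.

### 2.2. The Setup phase

**Algorithm 1.** Fix $\theta\in(0,1]$. Let $H_0=1$, and let $A_0$ be the Gram matrix of all $\phi_0(\cdot-j)$, $j\in\mathbb Z$. Given the symmetric Toeplitz matrix $A_\ell$, denote its diagonal by $d=d_\ell$, its $j$-th off-diagonal by $-b_j$ and its row sum by $s=s_\ell$. Put $\tilde b_1=\max\{b_1,b_2\}$ and $\tilde b_j=b_j$ for $j\ge2$.

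* **Step 1.** Take the C-points $m\mathbb Z$ and set $H_{\ell+1}=mH_\ell$, where
$$
m=m_\ell=\min\{j\ge2:\ b_j<\theta\tilde b_1\}. \tag{3}
$$
* **Step 2.** With admissible weights as in Definition 1, define
$$
(P_\ell Z)_{mj}=Z_j,\qquad (P_\ell Z)_{mj+i}=(1-\delta_\ell)(w_iZ_j+w_{m-i}Z_{j+1}),\quad 0<i<m.
$$
* **Step 3.** Set $A_{\ell+1}=P_\ell^TA_\ell P_\ell$.

**Definition 1.** The weights on level $\ell$ are *admissible* if $0\le\delta_\ell\le\min\{1,s/d\}$ and
$$
1=w_0\ge w_1\ge\dots\ge w_m=0,\qquad w_i+w_{m-i}=1,\qquad w_{m-i}\le(i/m)^{3/5}\quad(1\le i\le m/2).
$$
*Direct interpolation* is the choice
$$
w_i=\frac{\tilde b_i}{\tilde b_i+\tilde b_{m-i}}\quad(0<i<m),\qquad \delta_\ell=\min\{1,s/d\}. \tag{4}
$$

**Remark 1.** Suppose $b_1\ge b_2$. By Lemma 1 below, the strong neighbours of a point in the sense of [1] are then exactly those at distance less than $m$. The set $m\mathbb Z$ is maximal independent, and strongly connected F-points share a strong C-neighbour. These are the two Ruge-Stüben coarsening criteria. Also, (4) is then the direct interpolation of [2] used in the analysis of [13].

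Two conventions distinguish our method from a black-box code. One is the use of $\tilde b_1$ when $b_1<b_2$, which plays no role for $\beta$ close to 1 (Remark 2). The other is that rows near the boundary use the interior weights, so that all levels remain Toeplitz and can be applied by FFT.

Let $\Pi_\ell Z=\sum_jZ_j\phi_\ell(\cdot-jH_\ell)$ be the piecewise linear function with nodal values $P_0\cdots P_{\ell-1}Z$. Then $A_\ell$ is the Gram matrix of these translates of $\phi_\ell$. By induction, $\phi_\ell$ is even, nonnegative and supported in $[-H_\ell,H_\ell]$, and its translates sum to at most 1. Hence $\int\phi_\ell\le H_\ell$, and the Cauchy-Schwarz inequality gives
$$
\|\Pi_\ell Z\|^2\le H_\ell|Z|^2. \tag{5}
$$

Lemmas 1–5 do not use the rule (3). They hold for arbitrary integers $m_\ell\ge2$.

**Lemma 1.** *The following hold on every level.*

*(a) There is a symmetric random variable $\zeta\in(-2,2)$ such that*
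$$
b_j=c_\beta H_\ell^{-r}\Big(\int\phi_\ell\Big)^2\,\mathbb E(j+\zeta)^{-r},\qquad j\ge2. \tag{6}
$$
*The sequence $jb_j$, $j\ge2$, is positive and nonincreasing.*

*(b) $|b_j|\le d$, $\ 0\le A_\ell\le4dI$, and the absolute row sums of $A_\ell$ are at most $5d$.*

*(c) $0\le s_\ell\le\nu H_\ell$.*

*(d) Direct interpolation is admissible.*

**Proof.** We argue by induction on the level, so the weights on all finer levels are admissible.

(a) If $uv=0$, then (2) gives $B(u,v)=-c_\beta\iint u(x)v(y)|x-y|^{-r}dx\,dy$. This is (6), where $H_\ell\zeta$ has density proportional to $\phi_\ell*\phi_\ell$. For $y\ge2$, the derivative of $y(y+\zeta)^{-r}$ has the sign of $\zeta-2\beta y$, which is negative.

(b) Since $A_\ell$ is a Gram matrix, $|b_j|\le d$ and the symbol $f(\xi)=d-2\sum_{j\ge1}b_j\cos j\xi$ is nonnegative. We have
$$
f(\xi)+f(\xi+\pi)=2d-4\sum_{j\ge1}b_{2j}\cos2j\xi.
$$
Taking $\xi=0$ gives $\sum b_{2j}\le d/2$. Hence $f\le4d$ and, by (a), $\sum_{j\ge2}b_j\le d$.

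(c) Clearly $s=f(0)\ge0$. Also $s_0=\nu$, because the translates of $\phi_0$ sum to 1. With $\delta=\delta_\ell$, the vector $v=P_\ell\mathbf 1=(1-\delta)\mathbf 1+\delta\mathbf 1_{m\mathbb Z}$ is $m$-periodic, so
$$
s_{\ell+1}=\sum_{i=0}^{m-1}v_i(A_\ell v)_i=(1-\delta)^2ms+2\delta(1-\delta)s+\delta^2\Big(d-2\sum_{k\ge1}b_{km}\Big).
$$
Since $\delta d\le s$ and $m\ge2$, this is at most $s\,[m-m\delta(2-\delta)+\delta(3-2\delta)]\le ms$.

(d) The weights (4) are monotone because $\tilde b_j$ is nonincreasing. For $2\le i\le m/2$, part (a) gives $w_{m-i}\le i/m$. For $m\ge3$ it gives $b_{m-1}\le2\tilde b_1/(m-1)$, whence $w_{m-1}\le2/(m+1)\le m^{-3/5}$. For $m=2$ we have $w_1=1/2$. ∎

### 2.3. The Solve phase

Let $I_\ell=\{1,\dots,\lfloor M/H_\ell\rfloor-1\}$ and $V_\ell=\{\Pi_\ell Z:\operatorname{supp}Z\subset I_\ell\}$. These spaces are nested, and $V_0$ is the finite element space. The matrix on level $\ell$ is the section of $A_\ell$ with indices in $I_\ell$.

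We relax on every nonempty level, by Gauss-Seidel in any ordering or by Jacobi with damping $1/4$. The smoothing matrix $W_\ell$ is thus the corresponding triangular part of the section, or $4d_\ell I$. By Lemma 1(b), $\|W_\ell\|\le5d_\ell$. The descending half of the cycle maps an error $e_0=u\in V_0$ to $Eu$ through the steps
$$
W_\ell y_\ell=\big(B(e_\ell,\phi_\ell(\cdot-jH_\ell))\big)_{j\in I_\ell},\qquad e_{\ell+1}=e_\ell-\Pi_\ell y_\ell. \tag{7}
$$
It reduces the energy by
$$
J(u):=\|u\|_B^2-\|Eu\|_B^2=\sum_\ell y_\ell^T(W_\ell+W_\ell^T-A_\ell)y_\ell\ \ge\ \sum_\ell d_\ell|y_\ell|^2. \tag{8}
$$
The symmetric V(1,1)-cycle has the error operator $E^*E$, where the adjoint is taken with respect to $B$. Therefore
$$
\|E^*E\|_B=\|E\|_B^2=1-\frac1K,\qquad K=\sup_{0\ne u\in V_0}\frac{\|u\|_B^2}{J(u)}\ge1.
$$

## 3. Energy estimation on the coarse levels

As in subdivision theory [15], we study the coarse basis through the differences of the weights. On level $\ell$ put
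$$
p_i=w_i-w_{i+1}\quad(0\le i<m_\ell),\qquad q_\ell=\sum_ip_i^2\ge\frac1{m_\ell},\qquad \rho_\ell=q_\ell\,m_\ell^{2\beta-1}.
$$
The $p_i$ form a symmetric probability vector. Define
$$
F_0(x)=\min\{1,\max\{0,x\}\},\qquad F_{\ell+1}=\sum_ip_iF_\ell(\cdot-iH_\ell).
$$
Then $F_\ell$ increases from 0 to 1 on $[0,H_\ell]$, and $F_\ell(x)+F_\ell(H_\ell-x)=1$. It can be very rough: the admissible choice $p=(\frac12,0,\frac12)$ on every level produces the approximants of the Cantor function.

A bar denotes objects built with the same $m_\ell$ and $w_i$, but with all $\delta_\ell=0$. Summation by parts gives $\bar\phi_\ell=F_\ell(\cdot+H_\ell)-F_\ell$, and so $\int\bar\phi_\ell=H_\ell$. The rows of $\bar P_\ell$ sum to 1 and its columns sum to $m_\ell$. Hence $\|P_\ell\|^2\le\|\bar P_\ell\|^2\le m_\ell$.

We measure the roughness of $F_\ell$ by the scaled energy
$$
X_\ell=c_\beta H_\ell^{2\beta-1}\int_0^{H_\ell}\psi_\ell(t)\,t^{-r}dt,\qquad \psi_\ell(t)=\|\nabla_tF_\ell\|^2.
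$$

**Lemma 2.** *Let $k\le\ell$ and $N=H_\ell/H_k$. Then:*

*(a) $X_0\simeq1$, $\ X_\ell\gtrsim1$, and $X_\ell\le H_\ell^{2\beta-1}a(\bar\phi_\ell,\bar\phi_\ell)\lesssim X_\ell$.*

*(b) $X_{\ell+1}\ge\rho_\ell X_\ell+c\,(1-m_\ell^{-2\varepsilon})$.*

*(c) $X_\ell\lesssim N^{2\beta-1}(1+\log N)X_k$.*

*(d) If $m_k=\dots=m_{\ell-1}=2$, then $X_\ell\lesssim X_k$.*

*(e) If $\max_ip_i\lesssim1/m$ on all levels, then $X_\ell\lesssim\sum_{j=0}^{\ell}\rho_j\cdots\rho_{\ell-1}$, where the empty product is 1.*

*(f) $F_\ell(x)\le(4x/H_\ell)^{3/5}$ for $x\ge0$.*

**Proof.** Write $H=H_\ell$. The function $\nabla_tF_\ell$ is nonnegative, has integral $t$ and is supported in $[-t,H]$. Thus
$$
\frac{t^2}{H+t}\le\psi_\ell(t)\le t\sup\nabla_tF_\ell\le t, \tag{9}
$$
and $\psi_0(t)\le t^2$. Also
$$
c_\beta H^{2\beta-1}\int_0^{xH}\frac{t^2}{H}\,t^{-r}dt=\frac{c_\beta}{2\varepsilon}\,x^{2\varepsilon},\qquad \frac{c_\beta}{2\varepsilon}\simeq1. \tag{10}
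$$
These give the first two claims of (a). The last inequality of (a) follows from $\|\nabla_t\bar\phi_\ell\|^2\le4\min\{\psi_\ell(t),H\}$.

For the remaining inequality of (a), let $t\le H$ and $I=\int_{x<H-t}(\nabla_tF_\ell)^2dx$. By the symmetry of $F_\ell$,
$$
\psi_\ell(t)-I=\int_{H-t}^H(1-F_\ell)^2dx=\int_{-t}^0(\nabla_tF_\ell)^2dx\le I.
$$
Each of the half-lines $x<-t$ and $x>0$ contributes $I$ to $\|\nabla_t\bar\phi_\ell\|^2$. Hence $\psi_\ell(t)\le\|\nabla_t\bar\phi_\ell\|^2$, and (a) is proved.

Next, $F_\ell=\sum_i\lambda_iF_k(\cdot-iH_k)$ for a probability vector $\lambda$ with $|\lambda|^2=q_k\cdots q_{\ell-1}$. Positivity and convexity give
$$
|\lambda|^2\psi_k\le\psi_\ell\le\psi_k. \tag{11}
$$
If $t\le H_k$, at most two translates of $\nabla_tF_k$ overlap at any point. If $t\ge H_k$, an interval of length $t$ meets at most $3t/H_k$ cells of level $k$. Therefore
$$
\psi_\ell(t)\le2|\lambda|^2\psi_k(t)\quad(t\le H_k),\qquad \psi_\ell(t)\le\frac{3t^2}{H_k}\max_i\lambda_i\quad(t\ge H_k). \tag{12}
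$$

For (b), use the lower bound of (11) on $(0,H_\ell)$, and use (9) and (10) on $(H_\ell,H_{\ell+1})$. For (c), use $\psi_\ell\le\psi_k$ on $(0,H_k)$ and $\psi_\ell(t)\le t$ on $(H_k,H_\ell)$.

In (d) all $\lambda_i$ equal $1/N$, so (12) and (10) give $X_\ell\le2N^{-2\varepsilon}X_k+C$.

In (e), consider $H_{j-1}<t\le H_j$, with $H_{-1}=0$. By (12), $\psi_\ell(t)\lesssim q_j\cdots q_{\ell-1}\,t^2/H_j$. By (10), this range contributes at most $C\rho_j\cdots\rho_{\ell-1}$ to $X_\ell$.

Finally, (f) is clear for $\ell=0$. Assume it on level $\ell$. For $x\le H_\ell$ we have $F_{\ell+1}(x)=w_{m-1}F_\ell(x)\le(4x/H_{\ell+1})^{3/5}$. For $H_\ell<x\le H_{\ell+1}/4$, the integer $i=\lceil x/H_\ell\rceil$ satisfies $i\le2x/H_\ell\le m/2$, so $F_{\ell+1}(x)\le w_{m-i}\le(2x/H_{\ell+1})^{3/5}$. For larger $x$ the bound is trivial. ∎

We now transfer these estimates to the actual matrices, which include the mass term and the defects $\delta_\ell$.

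**Lemma 3.** *There is an absolute constant $\eta\in(0,1)$ such that, whenever $\nu H_\ell^{2\beta}\le\eta$,*
$$
\tilde b_1\simeq d_\ell\simeq H_\ell^{1-2\beta}X_\ell,\qquad b_j\simeq\varepsilon H_\ell^{1-2\beta}j^{-r}\quad(j\ge2). \tag{13}
$$

We call such levels *stiff*.

**Proof.** We first show by induction that $d_\ell\ge\frac14H_\ell^{1-2\beta}X_\ell$. If this holds for all $k<\ell$, then $\delta_k\le\nu H_k/d_k\lesssim\nu H_k^{2\beta}$, and so $\sum_{k<\ell}\delta_k\lesssim\eta$. With $\mathbf e$ the unit vector at the origin,
$$
\phi_\ell-\bar\phi_\ell=\sum_{k<\ell}\Pi_k(P_k-\bar P_k)\bar P_{k+1}\cdots\bar P_{\ell-1}\mathbf e.
$$
We have $|(P_k-\bar P_k)Z|\le\delta_k|\bar P_kZ|$ and $\|\Pi_kZ\|_B\le2d_k^{1/2}|Z|$. Hence
$$
\|\phi_\ell-\bar\phi_\ell\|_B\le\sum_{k<\ell}2d_k^{1/2}\delta_k\Big(\frac{H_\ell}{H_k}\Big)^{1/2}\lesssim\nu H_\ell^{1/2}\sum_{k<\ell}H_k^\beta\lesssim\eta H_\ell^{1/2-\beta}.
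$$
Moreover $\nu\|\bar\phi_\ell\|^2\le\eta H_\ell^{1-2\beta}$. For small $\eta$, Lemma 2(a) closes the induction and gives $d_\ell\simeq H_\ell^{1-2\beta}X_\ell$.

Next, $\prod_{k<\ell}(1-\delta_k)\,\bar\phi_\ell\le\phi_\ell\le\bar\phi_\ell$, so $\int\phi_\ell\simeq H_\ell$ for small $\eta$. The lower bound on $b_j$ follows from (6) and Jensen's inequality. The upper bound for $j\ge3$ follows from $j+\zeta\ge j/3$. For $j=2$, Lemma 2(f) gives $\phi_\ell(H_\ell(1-x))\le(4x)^{3/5}$, and so
$$
b_2\lesssim\varepsilon H_\ell^{1-2\beta}\int_0^2\!\!\int_0^2(xy)^{3/5}(x+y)^{-r}dx\,dy\lesssim\varepsilon H_\ell^{1-2\beta},
$$
because $6/5-r>-9/5$.

It follows that $d=s+2b_1+2\sum_{j\ge2}b_j\le s+C\tilde b_1$. For small $\eta$ we have $s\le\nu H_\ell\le d/2$. Hence $\tilde b_1\simeq d$. ∎

From now on $m_\ell$ is given by (3), unless stated otherwise.

**Theorem 1.** *For admissible weights and any $\theta\in(0,1]$, every stiff level satisfies*
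$$
m_\ell^{1+2\beta}X_\ell\simeq\Lambda. \tag{14}
$$

**Proof.** By (13), $b_j/\tilde b_1\simeq\varepsilon j^{-r}/X_\ell$ for $j\ge2$. The inequality $b_m<\theta\tilde b_1$ gives $m_\ell^rX_\ell\gtrsim\varepsilon/\theta$. Since also $X_\ell\gtrsim1$, the lower bound follows.

If $m_\ell\ge3$, then $b_{m-1}\ge\theta\tilde b_1$ gives $m_\ell^rX_\ell\lesssim\varepsilon/\theta$.

If $m_\ell=2$, let $k$ be the least index with $m_k=\dots=m_\ell=2$. Then $X_\ell\lesssim X_k$ by Lemma 2(d). Either $k=0$ and $X_k\simeq1$, or $m_{k-1}\ge3$. In the latter case, Lemma 2(c) and the previous paragraph give $X_k\lesssim m_{k-1}^rX_{k-1}\lesssim\Lambda$. ∎

**Remark 2.** On stiff levels $b_2/\tilde b_1\lesssim\varepsilon$. So there is an absolute $\beta_0<1$ such that $b_1>b_2$ on all stiff levels when $\beta\ge\beta_0$. If level 0 is stiff, then $b_2/\tilde b_1\simeq\varepsilon$ there. This ratio is the reference value $\theta_0$ of [13] whenever $b_1\ge b_2$, and then $\Lambda\simeq1+\theta_0/\theta$.

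**Remark 3.** Relation (14) describes a feedback. A rougher basis increases the nearest coupling and leaves the distant ones comparable. Fewer connections are then strong, and the coarsening slows down.

The black-box experiments of [13, Table 11] are consistent with this. For $M=2048$, $\beta=0.99$ and $\theta=0.00684$, they report the grid complexity $1.662$. The factors $3,2,2,\dots$ give $(2047+682+341+\dots+5)/2047\approx1.662$, whereas a constant factor 3 or 2 gives about $1.5$ or $2$.

## 4. Convergence analysis of the V-cycle

Put
$$
D=\min\{M,(\eta/\nu)^{1/(2\beta)}\},
$$
with $D=M$ if $\nu=0$. For the matrix (1), $D\simeq h^{-1}\min\{1,\tau^{\alpha/(2\beta)}\}$.

If $D<1$, then $d_0\simeq\nu$ and $A_0\ge(\nu/3)I$. The first step of (7) then already gives $K\simeq1$. We therefore assume $D\ge1$ and define $n$ by $H_n\le D<H_{n+1}$. The levels $0,\dots,n$ are stiff. Set
$$
G_\ell=X_\ell\Big(\frac{\min\{H_{\ell+1},D\}}{H_\ell}\Big)^{2\beta},\qquad G=\max_{\ell\le n}G_\ell.
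$$
Thus $G_\ell\ge X_\ell\gtrsim1$, and $G_\ell=m_\ell^{2\beta}X_\ell$ for $\ell<n$.

**Lemma 4.** $K\gtrsim G$.

**Proof.** Fix $\ell\le n$ and let $T=\min\{H_{\ell+1},D\}$. If $T<3$, then $G_\ell\lesssim1$ by Lemma 2(c), and there is nothing to prove.

Otherwise let $g=\lfloor T/3\rfloor$. Choose $f\ne0$ in the span of $\phi_0(\cdot/g-1)$ and $\phi_0(\cdot/g-2)$ that is $L^2$-orthogonal to $\phi_{\ell+1}(\cdot-H_{\ell+1})$. Then $f\in V_0$ is supported in $[0,H_{\ell+1}]$, so it is orthogonal to all of $V_{\ell+1}$. Also
$$
\|f\|_B^2\le\|f\|^{2\varepsilon}\|f'\|^{2\beta}+\nu\|f\|^2\lesssim T^{-2\beta}\|f\|^2.
$$
Let $u\in V_0$ solve $B(u,v)=(f,v)$ for all $v\in V_0$. Testing with $f$ gives $\|u\|_B^2\gtrsim T^{2\beta}\|f\|^2$. By (5) and (8),
$$
J(u)\le2B(u,u-Eu)=2\sum_{k\le\ell}(f,\Pi_ky_k)\le2\|f\|\Big(\sum_{k\le\ell}\frac{H_k}{d_k}\Big)^{1/2}J(u)^{1/2}.
$$
By (13) and Lemma 2(c),
$$
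\sum_{k\le\ell}\frac{H_k}{d_k}\lesssim\frac{H_\ell^{2\beta}}{X_\ell}\sum_{k\le\ell}\frac{H_k}{H_\ell}\Big(1+\log\frac{H_\ell}{H_k}\Big)\lesssim\frac{H_\ell^{2\beta}}{X_\ell}.
$$
Hence $K\ge\|u\|_B^2/J(u)\gtrsim X_\ell(T/H_\ell)^{2\beta}=G_\ell$. ∎

For the upper bound we use the subspace correction argument of [16, 17]. Coarse spaces that do not resolve the boundary appear in [18]. The new point is to sum the effects of the rough bases without losing a factor that depends on $n$, $\beta$ or $\theta$.

Let $\chi(x)=2-3|x|$ on $[-1,1]$ and $\chi=0$ elsewhere. This function is even, has integral 1 and is dual to the translates of $\phi_0$. For $u\in V_0$ define
$$
U_j^\ell=\int\chi(x)\,u(H_\ell(j+x))\,dx,\qquad \omega_\gamma(H)=\int\min\{1,|H\xi|\}^{2\gamma}|\hat u|^2d\xi.
$$
Let $\tilde U^\ell$ be the restriction of $U^\ell$ to $I_\ell$, so that $\Pi_0\tilde U^0=u$. The deviation of the weights from linear interpolation is measured by
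$$
\sigma_\ell=\min\{1,\ m_\ell q_\ell-1\}.
$$

**Lemma 5.** *Let $u\in V_0$.*

*(a) If $0\le\gamma\le2$ and the symbol of a Toeplitz operator $\mathcal T$ is bounded in modulus by $|\xi|^\gamma$ on $[-\pi,\pi]$, then $H_\ell|\mathcal TU^\ell|^2\lesssim\omega_\gamma(H_\ell)$.*

*(b) $H_\ell|U^\ell-\tilde U^\ell|^2\lesssim\omega_2(H_\ell)$ and $\|u\|^2\lesssim D^{2\beta}\|u\|_B^2$.*

*(c) $H_\ell|\tilde U^\ell-P_\ell\tilde U^{\ell+1}|^2\lesssim\omega_2(H_{\ell+1})+\sigma_\ell\,\omega_1(H_{\ell+1})+\delta_\ell^2\|u\|^2$.*

**Proof.** The map $u\mapsto U^\ell$ is defined on all of $L^2(\mathbb R)$ and satisfies
$$
H_\ell|U^\ell|^2\lesssim\|u\|^2. \tag{15}
$$

(a) Split $u=u_<+u_>$ at the frequency $|\xi|=1/H_\ell$. The part $u_>$ is covered by (15). The samples of $u_<$ have no aliasing, so Parseval's identity bounds its contribution by $C\int|H_\ell\xi|^{2\gamma}|\hat u_<|^2d\xi$.

(b) Since $u$ vanishes outside $(0,M)$, it equals $\nabla_{-t}^2u$ on $(0,t)$ and $\nabla_t^2u$ on $(M-t,M)$. Its squared norm on these strips is therefore at most $C\omega_2(t)$. The entries of $U^\ell$ outside $I_\ell$ involve only the strips with $t=2H_\ell$, which proves the first claim.

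Taking $t=M$ gives $\|u\|^2\lesssim M^{2\beta}a(u,u)$. Together with $\nu\|u\|^2\le\|u\|_B^2$, this proves the second claim.

(c) Write $H=H_{\ell+1}$ and $m=m_\ell$. By (b) and $\|P_\ell\|^2\le m$, we may remove the tildes. Let $P^{\rm lin}$ be linear interpolation. Then
$$
U^\ell-P_\ell U^{\ell+1}=(U^\ell-P^{\rm lin}U^{\ell+1})+(P^{\rm lin}-\bar P_\ell)U^{\ell+1}+(\bar P_\ell-P_\ell)U^{\ell+1}.
$$

In the first term, split $u$ at the frequency $1/H$ and treat $u_>$ by (15). For $0\le i<m$, the entry with index $mj+i$ vanishes for affine functions and is bounded by a constant times the supremum over $[(j-1)H,(j+2)H]$. By Taylor's formula, its value for $u_<$ is at most $CH^{3/2}$ times the $L^2$ norm of $u_<''$ on this interval. Summing the squares and multiplying by $H_\ell$ gives at most $CH^4\|u_<''\|^2\lesssim\omega_2(H)$.

The entries of the second term are $(i/m-w_{m-i})(U_{j+1}^{\ell+1}-U_j^{\ell+1})$, and
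$$
(w_{m-i}-i/m)^2=\Big(\sum_{k<i}(p_k-1/m)\Big)^2\le\min\{1,mq_\ell-1\}=\sigma_\ell.
$$
By (a) with $\gamma=1$, this term contributes at most $C\sigma_\ell\omega_1(H)$. By (15), the third term contributes at most $C\delta_\ell^2\|u\|^2$. ∎

**Theorem 2.** *Let the hierarchy be generated by Algorithm 1 with admissible weights and any $\theta\in(0,1]$. If $D\ge1$, then*
$$
K\simeq G\simeq\max_{0\le\ell\le n}\ \frac{\Lambda}{m_\ell}\,\min\Big\{1,\frac{D}{H_{\ell+1}}\Big\}^{2\beta}. \tag{16}
$$
*The last factor equals 1 except for $\ell=n$.*

**Proof.** The second relation follows from Theorem 1. By Lemma 4, it remains to prove $K\lesssim G$. We do this in four steps.

*Step 1: decomposition of the error.* Put $z_\ell=\tilde U^\ell-P_\ell\tilde U^{\ell+1}$ for $\ell<n$, and $z_n=\tilde U^n$. These vectors are supported in $I_\ell$, and
$$
u=\sum_{\ell\le n}\Pi_\ell z_\ell,\qquad \sum_{k<\ell\le n}\Pi_\ell z_\ell=\Pi_k(\tilde U^k-z_k).
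$$
Insert $u=e_\ell+\sum_{k<\ell}\Pi_ky_k$ into $B(u,\Pi_\ell z_\ell)$ and use (7). This gives
$$
\|u\|_B^2=\sum_{\ell\le n}z_\ell^TW_\ell y_\ell+\sum_{k\le n}y_k^TA_k(\tilde U^k-z_k).
$$
By (8) and the Cauchy-Schwarz inequality, $\|u\|_B^4\lesssim J(u)(\Sigma_1+\Sigma_2)$, where
$$
\Sigma_1=\sum_{\ell\le n}d_\ell^{-1}|A_\ell\tilde U^\ell|^2,\qquad \Sigma_2=\sum_{\ell\le n}d_\ell|z_\ell|^2.
$$
It suffices to bound both sums by $CG\|u\|_B^2$. Since $H_\ell^{2\beta}$ at least doubles from one level to the next,
$$
\sum_\ell H_\ell^{-2\beta}\omega_{2\beta}(H_\ell)\lesssim a(u,u),\qquad \sum_{\ell\le n}\frac{s_\ell^2}{d_\ell H_\ell}\lesssim\nu^2\sum_{\ell\le n}H_\ell^{2\beta}\lesssim\nu. \tag{17}
$$
Note also that $\omega_2\le\omega_{2\beta}$.

*Step 2: the sum $\Sigma_1$.* The symbol of $A_\ell-s_\ell I$ is $2\sum_{j\ge1}b_j(1-\cos j\xi)$. By (13), its modulus on $[-\pi,\pi]$ is at most
$$
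d_\ell\xi^2+CH_\ell^{1-2\beta}\,\varepsilon\sum_{j\ge2}j^{-r}\min\{1,j^2\xi^2\}\lesssim d_\ell|\xi|^{2\beta}.
$$
Here the sum is $O(|\xi|^{2\beta}/\varepsilon)$, so the constant is uniform in $\beta$. Lemma 5(a), (b) and (17) now give
$$
\Sigma_1\lesssim\sum_{\ell\le n}\Big(X_\ell H_\ell^{-2\beta}\omega_{2\beta}(H_\ell)+\frac{s_\ell^2}{d_\ell H_\ell}\|u\|^2\Big)\lesssim G\|u\|_B^2.
$$

*Step 3: the sum $\Sigma_2$.* The last term satisfies $d_n|z_n|^2\lesssim G_nD^{-2\beta}\|u\|^2\lesssim G\|u\|_B^2$. For $\ell<n$ we have $d_\ell/H_\ell\simeq G_\ell H_{\ell+1}^{-2\beta}$ and $d_\ell\delta_\ell^2\le s_\ell^2/d_\ell$. By Lemma 5(c) and (17),
$$
\Sigma_2\lesssim G\|u\|_B^2+\int|\xi|^{2\beta}|\hat u|^2\sum_{\ell<n}\sigma_\ell G_\ell\min\big\{|H_{\ell+1}\xi|^{-2\beta},|H_{\ell+1}\xi|^{2\varepsilon}\big\}\,d\xi.
$$
The terms with $|H_{\ell+1}\xi|>1$ sum to at most $CG$. If there are other terms, let $k$ be their largest index, so that $|\xi|\le1/H_{k+1}$. It then suffices to prove
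$$
\sum_{\ell\le k}\sigma_\ell G_\ell H_{\ell+1}^{2\varepsilon}\lesssim G_kH_{k+1}^{2\varepsilon}\qquad(k<n). \tag{18}
$$

*Step 4: proof of (18).* A geometric series would lose a factor $1/\varepsilon$. We use instead that every deviation from linear interpolation raises the energy. Put $Y_\ell=X_\ell^{1-2/r}H_\ell^{2\varepsilon}$. By Theorem 1,
$$
G_\ell H_{\ell+1}^{2\varepsilon}=m_\ell^2X_\ell H_\ell^{2\varepsilon}\simeq\Lambda^{2/r}Y_\ell\qquad(\ell<n).
$$
Lemma 2(b) gives $X_{\ell+1}\ge(1+\sigma_\ell)m_\ell^{-2\varepsilon}X_\ell$. Since $m_\ell\ge1+\sigma_\ell$,
$$
\frac{Y_{\ell+1}}{Y_\ell}\ge(1+\sigma_\ell)^{1-2/r}m_\ell^{4\varepsilon/r}\ge(1+\sigma_\ell)^{(3-2\beta)/r}\ge(1+\sigma_\ell)^{1/3}\ge1+\frac{\sigma_\ell}4.
$$
Hence $\sigma_\ell Y_\ell\le4(Y_{\ell+1}-Y_\ell)$. Telescoping over $\ell<k$ and using $\sigma_k\le1$ gives $\sum_{\ell\le k}\sigma_\ell Y_\ell\le5Y_k$. This proves (18) and the theorem. ∎

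**Remark 4.** About the levels beyond $n$, the proof uses only that their corrections lie in $V_{n+1}$ and do not increase the energy. So (16) remains true if these levels are omitted, or if one of them is solved exactly.

**Corollary 1.** *For admissible weights and all $\theta\in(0,1]$, $\alpha$, $\beta$, $h$ and $\tau$,*
$$
\min\big\{D^{2\beta},\ \Lambda^{2\beta/(1+2\beta)}\big\}\lesssim K\lesssim\Lambda.
$$

**Proof.** The case $D<1$ is clear. Otherwise the upper bound is immediate from (16). The lower bound is the term $\ell=0$, because $m_0^r\simeq\Lambda$ by (14). ∎

In particular, a tolerance that selects $m_0=3$ gives $K\simeq1$. The next result shows that one cannot simply repeat this first splitting.

**Corollary 2.** *Let $\nu=0$, use direct interpolation, and replace (3) by $m_\ell=3$ for all $\ell$. If $1-\beta$ is smaller than a suitable absolute constant, then $K\gtrsim M^{2\beta-1}$.*

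**Proof.** By (13), $w_2\lesssim\varepsilon/X_\ell$. Thus $q_\ell\ge(1-2w_2)^2\ge1-C\varepsilon/X_\ell$, and Lemma 2(b) gives $X_{\ell+1}\ge3^{2\beta-1}(X_\ell-C\varepsilon)$. For small $\varepsilon$ it follows that
$$
3^{-(2\beta-1)n}X_n\ge X_0-C\varepsilon\sum_{k\ge0}3^{-(2\beta-1)k}\ge X_0/2.
$$
Since $3^n>M/3$, Lemma 4 completes the proof. ∎

## 5. The critical tolerance of direct interpolation

We now evaluate (16) for the weights (4). Define
$$
S(x)=\frac{x^r}{x^r+(1-x)^r},\qquad Q_\beta=\int_0^1S'(x)^2dx,\qquad \mu=Q_\beta^{1/(2\varepsilon)},\qquad \Lambda_c=\frac{\mu^r}{\varepsilon}. \tag{19}
$$
The function $Q_\beta$ is continuous on $[1/2,1]$, and it exceeds 1 because $S$ is not linear. Hence $\log Q_\beta\simeq1$ and $\mu^{-1/2}\lesssim\varepsilon$. At $\beta=1$, the substitution $2x-1=\tan\varphi/\sqrt3$ gives
$$
Q_1=\frac1{9\sqrt3}\int_0^{\pi/3}\frac{(4\cos^2\varphi-1)^4}{\cos^2\varphi}\,d\varphi=1+\frac{16\pi}{27\sqrt3}\approx2.075.
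$$
The next lemma identifies $\mu$ as the coarsening factor near which the amplification $\rho_\ell$ crosses 1.

**Lemma 6.** *For direct interpolation, every level satisfies $\max_ip_i\lesssim1/m_\ell$ and*
$$
\log\rho_\ell=-2\varepsilon\log(m_\ell/\mu)+O(1/m_\ell). \tag{20}
$$

**Proof.** Since $r\in(2,3)$, we have $S'(x)\lesssim x(1-x)$ and $|S''|\lesssim1$. We claim that
$$
p_i=m^{-1}S'(i/m)+O(m^{-2}),\qquad 0\le i<m. \tag{21}
$$
We may assume $m\ge7$. Let $\Phi(y)=\mathbb E(y+\zeta)^{-r}$, with $\zeta$ from (6). For $y\ge3$,
$$
\Phi(y)=y^{-r}e^{O(1/y)},\qquad -\Phi'(y)=ry^{-r-1}e^{O(1/y)}.
$$
Put $g(y)=\Phi(m-y)/(\Phi(y)+\Phi(m-y))$. For $3\le y\le m-3$,
$$
g'(y)=\frac{|\Phi'(m-y)|\Phi(y)+\Phi(m-y)|\Phi'(y)|}{(\Phi(y)+\Phi(m-y))^2}=\frac{S'(y/m)}m\Big(1+O\Big(\frac1y+\frac1{m-y}\Big)\Big).
$$
The error is $O(m^{-2})$, because $S'(x)\lesssim x(1-x)$. For $3\le i\le m-4$ we have $p_i=g(i+1)-g(i)$, so (21) holds for these $i$. For the other indices, use symmetry and $p_0+p_1+p_2=w_{m-3}\le b_{m-3}/b_3\lesssim m^{-2}$.

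By (21), $\max_ip_i\lesssim1/m$ and $mq_\ell=Q_\beta+O(1/m)$. Now (20) follows from $\rho_\ell=(mq_\ell)m^{-2\varepsilon}$ and $mq_\ell\ge1$. ∎

**Lemma 7.** *There are absolute constants $m_*,c_1,C_1>0$ such that, for direct interpolation, every stiff level with $m_\ell\ge m_*$ satisfies*
$$
X_{\ell+1}\ge X_\ell+c_1-\varepsilon X_\ell\log^+\frac{C_1\Lambda}{\Lambda_c\,\varepsilon X_\ell}. \tag{22}
$$

**Proof.** Suppose first that $m_*\le m_\ell\le\sqrt\mu$. For large $m_*$, (20) gives $\log\rho_\ell\ge\frac12\log Q_\beta-C/m_*\gtrsim1$. Lemma 2(a), (b) then give $X_{\ell+1}\ge X_\ell+c_1$.

Suppose next that $m_\ell>\sqrt\mu$. Then $1-m_\ell^{-2\varepsilon}\ge1-Q_\beta^{-1/2}\gtrsim1$ and $1/m_\ell\lesssim\varepsilon$. By (20) and (14),
$$
1-\rho_\ell\le-\log\rho_\ell\le2\varepsilon\log\frac{Cm_\ell}\mu\le\varepsilon\log^+\frac{(Cm_\ell)^r}{\mu^r}\le\varepsilon\log^+\frac{C_1\Lambda}{\Lambda_c\,\varepsilon X_\ell}.
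$$
Inserting this into Lemma 2(b) proves (22). ∎

**Theorem 3.** *There are absolute constants $0<c_2<1<C_2$ with the following property. Let Algorithm 1 use direct interpolation, and let $D$ be sufficiently large in terms of $\beta$ and $\theta$.*

*(i) If $\Lambda\le c_2\Lambda_c$, then $K\simeq\Lambda$.*

*(ii) If $\Lambda\ge C_2\Lambda_c$, then*
$$
K\simeq\Lambda^{\frac{2\beta}{1+2\beta}}\Big(1+\frac1{(1-\beta)\log(\Lambda/\Lambda_c)}\Big)^{\frac1{1+2\beta}}.
$$
*In both cases the upper bound holds for every $D$.*

**Proof.** Since $K\simeq1$ for $D<1$, assume $D\ge1$. By (14), $m_\ell\lesssim\Lambda$ for $\ell\le n$, so $D<(C\Lambda)^{n+1}$. Thus $n$ is large when $D$ is. On the other hand, $X_n\lesssim\Lambda$. For large $D$ it is therefore impossible that
$$
X_{\ell+1}\ge X_\ell+c_1/2\quad\text{for all }\ell<n. \tag{23}
$$

(i) Since $x\log^+(y/x)\le y$, the subtracted term in (22) is at most $C_1c_2$. Choose $c_2\le c_1/(2C_1)$. If $m_\ell\ge m_*$ for all $\ell<n$, then (23) would hold. So $m_\ell<m_*$ for some $\ell<n$, and (16) gives $K\simeq\Lambda$. The upper bound for every $D$ is Corollary 1.

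(ii) Put $L=\log(\Lambda/\Lambda_c)$ and $\Xi=1+1/(\varepsilon L)$. We take $C_2\ge e$, so that $L\ge1$ and $\varepsilon\Xi\le2$. We show by induction that, for $\ell\le n$,
$$
X_\ell\lesssim\Xi,\qquad m_\ell\ge m_*,\qquad \rho_\ell\le e^{-\varepsilon L/2}. \tag{24}
$$
Assume the last inequality on all finer levels. Lemmas 2(e) and 6 give
$$
X_\ell\lesssim(1-e^{-\varepsilon L/2})^{-1}\lesssim\Xi,
$$
with a constant independent of $\ell$ and $C_2$. By (14), $m_\ell^r\gtrsim\Lambda/\Xi\ge e^L\mu^r/2$. For large $C_2$ this implies $m_\ell\ge\max\{\mu,m_*\}$. Hence $1/m_\ell\lesssim\varepsilon$, and (20) gives
$$
\log\rho_\ell\le-\tfrac23\varepsilon L+C\varepsilon\le-\tfrac12\varepsilon L.
$$
This proves (24).

By (14), $m_\ell^{2\beta}X_\ell\simeq\Lambda^{2\beta/r}X_\ell^{1/r}$. Theorem 2 and (24) therefore give the upper bound, with no condition on $D$.

For the lower bound, choose $c_3>0$ with $c_3+\sqrt{C_1c_3}\le c_1/2$. If $x=\varepsilon X_\ell\le c_3/L$, then the subtracted term in (22) is at most
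$$
xL+x\log^+(C_1/x)\le c_3+\sqrt{C_1c_3}\le c_1/2.
$$
Since (23) is impossible, some $\ell<n$ has $X_\ell>c_3/(\varepsilon L)$. As $X_\ell\gtrsim1$ too, we get $X_\ell\gtrsim\Xi$. Hence $K\gtrsim G_\ell\gtrsim\Lambda^{2\beta/r}\Xi^{1/r}$. ∎

For fixed $\tau$, the condition on $D$ holds once $h$ is small enough. Theorem 3 has two notable consequences.

**Corollary 3.** *Use direct interpolation, let $\beta$ be sufficiently close to 1, and put*
$$
\theta_c=(1-\beta)^2\,Q_\beta^{-\frac{1+2\beta}{2-2\beta}}.
$$
*There are tolerances $\theta_1>\theta_2$, both comparable to $\theta_c$, such that for all sufficiently large $D$*
$$
\frac{K(\theta_1)}{K(\theta_2)}\simeq Q_\beta^{\frac1{2-2\beta}}.
$$
*In particular, $K$ is not a monotone function of $\theta$.*

**Proof.** As $\beta\to1$, both $\mu$ and $\Lambda_c$ tend to infinity. Define $\theta_1$ and $\theta_2$ by $\Lambda=c_2\Lambda_c$ and $\Lambda=C_2\Lambda_c$. Both are comparable to $\varepsilon/\Lambda_c=\theta_c$. Theorem 3 gives
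$$
K(\theta_1)\simeq\Lambda_c,\qquad K(\theta_2)\simeq\Lambda_c^{2\beta/r}\varepsilon^{-1/r}=\Lambda_c/\mu.
$$
Also $K(1)\simeq1$ by Corollary 1. So $K(\theta_1)$ exceeds both $K(\theta_2)$ and $K(1)$. ∎

**Corollary 4.** *For direct interpolation and $0<\theta\le1/2$,*
$$
\sup_{\alpha,\beta,h,\tau}K\simeq\frac1{\theta\log(1/\theta)}.
$$

**Proof.** Put $\lambda=\log(1/\theta)$. By Corollary 1 we may assume that $\lambda$ is large. From (19), $\log\Lambda_c\simeq1/\varepsilon$.

For $\varepsilon=c/\lambda$ with $c$ small, Theorem 3(i) applies and gives $K\gtrsim1/(\theta\lambda)$ on fine meshes.

Conversely, fix a large $C$. If $\varepsilon\le C/\lambda$, then $K\lesssim\Lambda\lesssim1/(\theta\lambda)$. If $\varepsilon>C/\lambda$, then $\log\Lambda_c\le\lambda/2$ while $\log\Lambda\ge\lambda-\log\lambda$. Theorem 3(ii) then gives $K\lesssim\theta^{-2/3}\lambda^{1/2}\lesssim1/(\theta\lambda)$. ∎

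**Remark 5.** Corollary 3 does not conflict with the monotone iteration counts in [13]. For $\beta$ near 1, the value $\theta_c$ is exponentially small, and the required meshes are far finer than those tested there. As $\beta\to1$, every fixed tolerance falls under case (i) of Theorem 3.

## 6. Conclusion

For the Toeplitz-preserving form of classical AMG on the one-dimensional CR-FDE, we have determined the V-cycle convergence rate up to absolute constants. The tolerance keeps $m_\ell^{1+2\beta}X_\ell$ comparable to $1+(1-\beta)/\theta$ on all stiff levels. As a result, going below the reference value of [13] never destroys uniformity in the step sizes, and it costs at most a factor of order $\theta_0/\theta$. For direct interpolation on fine meshes, this cost is attained down to a constant multiple of an explicit critical tolerance, beyond which a smaller power takes over.

We have not optimized the constants. The analysis does not cover higher dimensions, or codes that recompute the splitting and the weights from the boundary rows.
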